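\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{How Many Small Heads Make a Large One?\\
\large A Depth--Width Law for Selective State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient sequence models, from linear attention to Mamba and DeltaNet, split their state into many small heads and rely on depth to combine them. We determine, up to a constant factor in the exponent, how many such heads are needed to simulate a selective state space model (SSM) on sequences of length $n$. The target may be any finite automaton or any norm-preserving SSM over a finite alphabet with a blank letter. The simulating network must tolerate small rounding errors, but it may have length-dependent weights, arbitrary positional encodings, arbitrary MLPs and sliding-window attention.

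We attach to each target a \textbf{critical head dimension} $b^*$ and prove three results. First, the \textbf{Head-Dimension Gap}: an $L$-layer network with heads of dimension $b<b^*$ needs $n^{\Omega(1/L)}$ of them. No complexity assumption is used. Second, \textbf{Matching Constructions}: $O(n^{1/L})$ scalar heads always suffice, and for $b\ge b^*$ constantly many heads and layers suffice. For linear attention the lower bound has the exact exponent $1/L$. Third, a \textbf{Head-Dimension Hierarchy}: for $m=3$ and every $m\ge5$, one DeltaNet head of dimension $m$ costs $n^{\Theta(1/L)}$ real heads of dimension $m-1$, or $\Theta(\log n/\log\log n)$ layers at polylogarithmic width.
\end{abstract}

\section{Introduction: The Landscape of Heads, Depth and Length}

Linear-time sequence layers fall into two broad families. In linear attention \cite{katharopoulos}, S4 \cite{s4} and Mamba \cite{mamba}, the state transition is either independent of the input or diagonal. In DeltaNet \cite{deltanet} and its successors \cite{deltaproduct,rwkv}, the input selects a non-diagonal transition. Both families divide the state into heads, which evolve separately and meet only in the tokenwise maps between layers. A designer can therefore add heads, enlarge them, or add layers. Can one of these resources replace another, and at what rate?

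Ghodsi \cite{ghodsi} answered this for one layer and a time-invariant target: the number of positional linear-attention heads needed is the \emph{interaction rank}, the dimension of the span of the lag operators. Networks in use are deep and nonlinear, and their transitions are selective. In that setting even the form of the answer changes. Two targets of interaction rank $9$ can cost $O(1)$ heads and $n^{\Theta(1/L)}$ heads respectively (Remark~\ref{rem:rank}).

We show that the cost is governed by the simple groups inside the target's dynamics. They define an integer $b^*$. Heads of dimension at least $b^*$ simulate the target at constant width and depth (Theorem~\ref{thm:upper}). With heads of dimension $b<b^*$, every network of depth $L$, width $w$, precision $p$ and attention window $R$ obeys
\[
n\;\le\;(R+1)\Big(w^{2b+2}\,\mathrm{poly}(p+\log w)\Big)^{L}
\]
(Theorem~\ref{thm:gap}). A tree of fan-in proportional to $w$ reaches length $\Omega(w)^L$. Below the critical dimension, and for width at least logarithmic and precision polylogarithmic, that tree therefore has optimal depth up to a constant factor.

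\section{Related Work: Complexity Classes and Algebraic Obstructions}

\textbf{Memory Bounds.}
Unconditional lower bounds for copying and indexing \cite{jelassi,indexing} show that too much information must cross a cut of the sequence. Chen, Peng and Wu \cite{cpw} use a communication argument for multi-layer Transformers. Our targets have states of constant dimension, and any interval of the input is summarized by one small matrix. There is no such bottleneck to exploit.

\textbf{Conditional Separations.}
Merrill, Petty and Sabharwal \cite{illusion} showed that constant-depth diagonal or input-independent SSMs cannot track $S_5$ unless $\mathsf{TC}^0=\mathsf{NC}^1$. Finer inclusions appear in \cite{parallel}. The word problems of all $S_N$ with $N\ge5$ are $\mathsf{NC}^1$-complete \cite{barrington}, so completeness does not explain why one of them needs larger heads than another. On the constructive side, Liu et al.\ \cite{shortcuts} simulate automata in logarithmic depth, and solvable automata in constant depth through the Krohn--Rhodes theorem \cite{kr}. Related constructions for linear recurrences are in \cite{grazzi,deltaproduct}, and our upper bounds follow these patterns. Heo et al.\ \cite{heo} prove a logarithmic depth upper bound for abelian SSMs and observe that the length handled on $A_5$ grows with depth.

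\textbf{Obstructions for a Fixed Network.}
Shakerinava et al.\ \cite{diagonal} characterize the groups tracked by a fixed finite-precision stack of diagonal layers. Siems et al.\ \cite{ckda} give a one-layer obstruction for any finite number of spectrally restricted heads. The closest work is the cascade theorem of \cite{orbit}. It determines when a continuous stack with prescribed block sizes can decide a finite group, and it already identifies quotients of finite orthogonal groups as the relevant invariant. These criteria concern the existence of one network for all lengths. At a given length $n$ a network always exists, and our question is its size. We allow the width to grow with $n$ and the weights to change at every position. We also treat continuous groups.

\textbf{Tools.}
Lemma~\ref{lem:words} adapts Thom's almost laws for unitary groups \cite{thom}, together with the commutator squaring familiar from the Solovay--Kitaev theorem \cite{kitaev}. Lemma~\ref{lem:growth} is a time-varying form of the classical passage from slow growth to F{\o}lner sets. The induction over layers follows the outline of the irreducibility half of \cite{kr}. The main new step is Lemma~\ref{lem:general}, which handles many non-invertible, time-varying heads at polynomial cost.

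\section{The Framework}

Fix $\F\in\{\R,\C\}$. We write $U(r)$ for the orthogonal or unitary group of $\F^r$. Norms are Euclidean for vectors and spectral for matrices, and $\log$ has base $2$.

\subsection{Targets: Selective Dynamics}

\begin{definition}[Target]
A \emph{target} assigns a matrix $\bar A(x)\in\F^{m\times m}$ to each letter of a finite alphabet, which includes a \emph{blank} with $\bar A=I$. Its interaction operator is
\[
\W(x_1\cdots x_t)=\bar A(x_t)\cdots\bar A(x_1).
\]
Let $K$ be the closure of the set of these operators. We require $K$ to be a finite monoid or a compact group.
\end{definition}

The first case includes finite automata, written with $0/1$ transition matrices. The second includes every choice of orthogonal or unitary $\bar A(x)$.

\subsection{Networks: Layers of Heads}

\begin{definition}[Head Network]
A network of depth $L\ge1$, width $w$, head dimension $b\ge1$ and window $R\ge0$ has states $s^\ell_t\in\F^w$, with fixed initial values, that evolve by
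\[
s^\ell_t=A^\ell_t\,s^\ell_{t-1}+v^\ell_t+e^\ell_t,\qquad \ell=1,\dots,L.
\]
Here $e^\ell_t$ is a rounding error. The coefficients $A^\ell_t,v^\ell_t$ are arbitrary functions of $t$ and of the tokens and the states of layers $1,\dots,\ell-1$ at times $t-R,\dots,t$. Each $A^\ell_t$ is block diagonal for a fixed division of the coordinates into \emph{heads}. A head either has dimension at most $b$, or is \emph{static}: its block depends on $t$ alone and may have any size. The output $y_t$ is an arbitrary function of $t$ and of the tokens and all states at times $t-R,\dots,t$.
\end{definition}

Residual connections, normalization, MLPs and positional encodings are absorbed in the arbitrary functions. The following layers may be mixed freely.
\begin{itemize}
\item \textbf{Linear attention and S4} have only static heads. Causal linear attention with $H$ heads, feature dimension $r$ and value dimension $d_v$ has $w=Hrd_v$ running sums, plus $Hr$ if it is normalized.
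\item \textbf{Mamba and gated linear attention} have $b=1$.
\item \textbf{DeltaNet, DeltaProduct and RWKV-7} have $b$ equal to the key dimension. A matrix-valued state counts as one head per value coordinate.
\item \textbf{Sliding-window attention and short convolutions} contribute only to $R$, the sum of their window lengths.
\end{itemize}

\begin{definition}[Simulation]
Let $p\ge1$. A \emph{run} is an input string together with errors satisfying $\|e^\ell_t\|\le2^{-p}$. A network \emph{simulates} a target on length $n$, with precision $p$ and accuracy $\varepsilon$, if in every run and for every $t\le n$ all states have norm at most $2^p$ and $\|y_t-\W(x_1\cdots x_t)\|\le\varepsilon$.
\end{definition}

The whole network may depend on $n$. Some precision condition is unavoidable, since otherwise one scalar head could store the input in its digits. Ours holds automatically for non-expansive Lipschitz networks in exact arithmetic.

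\begin{proposition}[Exact Arithmetic]
Let $\Lambda\ge2$ and $0<\varepsilon<1$. Suppose that all transitions have norm at most $1$, and all offsets and initial states have norm at most $\Lambda$. Suppose that coefficients and outputs change by at most $\Lambda\Delta$ when each state they read changes by at most $\Delta$. If the network has accuracy $\varepsilon/2$ without rounding errors, then it simulates the target with accuracy $\varepsilon$ and $p=O(L\log(n\Lambda)+\log(1/\varepsilon))$.
\end{proposition}

\begin{proof}
All states have norm at most $S=(n+1)(\Lambda+1)$. Let $\Delta_\ell$ be the largest deviation of layers $1,\dots,\ell$ from the error-free run. Subtracting the two recurrences gives $\Delta_\ell\le n\big(\Lambda(S+1)\Delta_{\ell-1}+2^{-p}\big)$, with $\Delta_0=0$. The output moves by at most $\Lambda\Delta_L\le(n\Lambda)^{O(L)}2^{-p}$.
\end{proof}

\section{Theoretical Analysis: The Head-Dimension Gap}

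\subsection{Critical Head Dimension}

A \emph{prime} is a non-abelian compact Lie group $G$ whose only closed normal subgroups are $1$ and $G$. It is either a finite simple group, or a connected centerless group with simple Lie algebra.

\begin{definition}[Critical Head Dimension]
The \emph{degree} of a prime $G$ is the least $r$ such that $G$ is a continuous quotient of a closed subgroup of $U(r)$. We call $G$ a \emph{prime of the target} if there is a continuous surjective homomorphism $\pi:K_1\to G$, where $K_1$ is an open subset of $K$ that is a compact group under matrix multiplication. The \emph{critical head dimension} $b^*$ is the largest degree of a prime of the target, or $1$ if there is none.
\end{definition}

When $K$ is finite, $K_1$ may be any group contained in $K$. We always have $b^*\le m$.

\begin{theorem}[Head-Dimension Gap]\label{thm:gap}
Fix a target and $1\le b<b^*$. There are constants $C,\varepsilon_0>0$ such that every network of head dimension $b$ that simulates the target on length $n$ with accuracy $\varepsilon_0$ satisfies
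\begin{equation}\label{eq:main}
n\le(R+1)\,M^L,\qquad M=w^{2b+2}\big(C(p+\log w)\big)^{C}.
\end{equation}
If all heads are static, \eqref{eq:main} holds with $M=Cw(p+\log w)$.
\end{theorem}

The proof constructs inputs that one layer cannot tell apart, although their products are spread over all of $G$. These inputs then serve as letters for the next layer. Each layer multiplies the length by at most $M$.

\paragraph{Notation.}
Fix a prime $G$ of the target of degree greater than $b$, with a bi-invariant metric of diameter $1$. A family is \emph{$\delta$-dense} if every element of $G$ is at distance at most $\delta$ from it. Fix any $0<\delta\le1/4$ so small that every $\delta$-dense family generates a dense subgroup (Appendix~\ref{app:dense}). Fix a $\delta/4$-dense tuple $o=(o_1,\dots,o_\nu)$. A \emph{net} is a $\delta$-dense tuple in $G^\nu$. The nets form a compact set, closed under left and right translation. Below, $c$ and the $O(\cdot)$ constants depend only on the target, $b$ and these choices, and $c$ may change between statements.

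A \emph{slot sequence} of length $T$ is a list of nets $g_i=(g_i(a))_{a\in[\nu]}$, $i\in[T]$. A string $z\in[\nu]^T$ has product $g(z)=g_T(z_T)\cdots g_1(z_1)$. Strings $z^1,\dots,z^\nu$ are \emph{spread} if their products form a net. They remain spread when a common prefix and suffix are attached.

\subsection{Two Lemmas on Groups}

The first lemma gives short words that are almost trivial on all nearly unitary matrices of size $b$, but whose values fill out $G$. Words are elements of the free group on $\nu$ letters.

\begin{lemma}[Separating Words]\label{lem:words}\leavevmode
\begin{enumerate}
\item[(a)] There is a finite set $\mathcal F$ of words in the commutator subgroup such that every net $g$ admits $f_1,\dots,f_\nu\in\mathcal F$ for which $(f_a(g))_a$ is $\delta/2$-dense.
\item[(b)] There is $\kappa\in(0,1)$ with the following property. For every net $g$ and $q\ge1$ there are words $u_1,\dots,u_\nu$ of length at most $(cq)^c$ such that $(u_a(g))_a$ is $\delta/2$-dense and
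\[
\|u_a(X)-I\|\le2^{-q}\qquad(a\in[\nu])
\]
for every $\nu$-tuple $X$ of matrices of size $r\le b$ with singular values in $[1-\kappa,1+\kappa]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: Part (a).}
The commutator subgroup of $\langle g\rangle$ has a nontrivial normal closure in the topological sense, because $\langle g\rangle$ is dense and $G$ is non-abelian. It is therefore dense in $G$. Choose $f_a$ with $f_a(g)$ at distance less than $\delta/4$ from $o_a$. This condition is open in $g$, so finitely many words serve all nets.

\step{Step 2: Squaring.}
Every $f\in\mathcal F$ has zero exponent sums, so $X\mapsto f(X)$ has zero derivative at the identity tuple. Hence there are $C_0\ge1$ and $0<\eta_0\le1/(2C_0)$ such that
\[
\max_a\|X_a-I\|\le\eta\le\eta_0\quad\Longrightarrow\quad\|f(X)-I\|\le C_0\eta^2\qquad(f\in\mathcal F).
\]
Apply (a) to a net, then to the resulting net, and so on $j$ times. The composed words have length at most $c^j$. They send the given net to a $\delta/2$-dense tuple, and they send every matrix tuple within $\eta_0$ of the identity to within $2^{-2^j}$ of it.

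\step{Step 3: All unitary tuples at once.}
By padding with identity blocks we may take $r=b$. Fix a net $g$. For $\mathcal X\subseteq U(b)^\nu$, let $N(\mathcal X)$ be the set of limits of $u_k(g)$ over sequences of words with $u_k\to I$ uniformly on $\mathcal X$. This is a closed subgroup of $G$ normalized by $\langle g\rangle$, so it is $1$ or $G$.

For a single tuple $X$, let $\Gamma$ be the closed subgroup of $U(b)\times G$ generated by the pairs $(X_a,g(a))$. It maps onto $G$, and its projection to $U(b)$ has kernel $\{I\}\times N(\{X\})$. A trivial kernel would give $G$ degree at most $b$. Thus $N(\{X\})=G$.

Consequently some tuple of words sends $g$ to a net and stays within $\eta_0$ of the identity on a neighborhood $\mathcal X$ of $X$. Step 2 gives a sequence of such tuples that tends to the identity uniformly on $\mathcal X$. Each net has an element at distance at least $1-\delta$ from $1$. A subsequential limit of these elements shows that $N(\mathcal X)\ne1$, so $N(\mathcal X)=G$.

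For unitary matrices, $\|[Y,Y']-I\|\le2\min(\|Y-I\|,\|Y'-I\|)$. Therefore $[N(\mathcal X),N(\mathcal X')]\subseteq N(\mathcal X\cup\mathcal X')$. A finite cover of $U(b)^\nu$ now gives $N(U(b)^\nu)=G$.

\step{Step 4: Uniformity.}
By Step 3 there are words $u_a$ such that $u_a(g)$ is at distance less than $\delta/4$ from $o_a$, and $\|u_a(X)-I\|\le\eta_0/2$ for all unitary tuples. By compactness, finitely many such words serve all nets. A matrix with singular values in $[1-\kappa,1+\kappa]$ is within $\kappa$ of a unitary matrix. For small $\kappa$, these finitely many words therefore stay within $\eta_0$ of the identity on all the tuples in (b). Apply Step 2 with $j=1+\lceil\log q\rceil$.
\end{proof}

A network cannot be fed inverses, and its maps differ from slot to slot. The second lemma nevertheless turns words in the maps of one slot into actual input strings.

\begin{lemma}[Slow Growth]\label{lem:growth}
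Given a slot sequence, let $X_i(a)$ be elements of a Lie group $\Gamma$, and write $X(z)=X_i(z_i)\cdots X_1(z_1)$ for $z\in[\nu]^i$. Let $B$ be a compact neighborhood of the identity. Suppose that all the sets $X(z)B$ lie in one set whose left Haar measure is at most $\Theta\ge2$ times that of $B$. Let $\lambda\ge1$.

Then every set of at least $c\lambda\log\Theta$ slots contains a slot $i$ with the following property. Put $Y_a=X_i(1)^{-1}X_i(a)$ and $g'(a)=g_i(1)^{-1}g_i(a)$. For any words $u_1,\dots,u_\nu$ of length at most $\lambda$ with $(u_a(g'))_a$ $\delta/2$-dense, there are spread strings $z^1,\dots,z^\nu\in[\nu]^{i-1}$ and a point $\omega$ of some set $X(z)B$ such that
\[
u_a(Y)\,\omega\in X(z^a)B\qquad(a\in[\nu]).
\]
\end{lemma}

\begin{proof}
Work in $\Gamma\times G$ with left Haar measure $\mu$. Let $\gamma_i(a)=(X_i(a),g_i(a))$. Let $\Omega_0$ be the product of $B$ with the closed ball of radius $\delta/2$ about $1$ in $G$, and let $\Omega_i=\bigcup_a\gamma_i(a)\Omega_{i-1}$. The numbers $\mu(\Omega_i)$ are non-decreasing, and $\mu(\Omega_T)/\mu(\Omega_0)=O(\Theta)$. For $c$ large enough, one of the given slots therefore satisfies
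\[
\mu(\Omega_i)<\Big(1+\frac1{\nu\lambda}\Big)\mu(\Omega_{i-1}).
\]
Put $\Omega=\Omega_{i-1}$ and $D(\gamma)=\mu(\Omega\setminus\gamma\Omega)/\mu(\Omega)$. Left invariance gives $D(\gamma^{-1})=D(\gamma)$ and $D(\gamma\gamma')\le D(\gamma)+D(\gamma')$. The sets $\gamma_i(1)\Omega$ and $\gamma_i(a)\Omega$ both lie in $\Omega_i$, so $\beta_a=(Y_a,g'(a))$ has $D(\beta_a)<1/(\nu\lambda)$. Hence $\sum_aD(u_a(\beta)^{-1})<1$.

Some $(\omega,\omega')\in\Omega$ thus satisfies $u_a(\beta)(\omega,\omega')\in\Omega$ for every $a$. By the definition of $\Omega$, there are strings $z^a$ with $u_a(Y)\omega\in X(z^a)B$ and with $g(z^a)$ within $\delta/2$ of $u_a(g')\omega'$. These strings are spread.
\end{proof}

\subsection{Collisions in One Layer}

A \emph{head} on a slot sequence assigns a square matrix $A_i(a)$ to each slot and choice. Its \emph{interval products} are the matrices $A_j(z_j)\cdots A_i(z_i)$, and $A(z)$ is the product over the whole string $z$. Strings $z^1,\dots,z^\nu$ \emph{agree to within $\eta$} in the head if $\|A(z^a)-A(z^1)\|\le\eta$ for all $a$.

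\begin{lemma}[Well-Conditioned Heads]\label{lem:conditioned}
Let $q,H\ge1$. Consider at most $H$ heads of dimension $r\le b$ whose interval products have singular values in $[2^{-q},2^q]$. If $T\ge H(cq)^c$, then there are spread strings that agree to within $2^{-q}$ in every head.
\end{lemma}

\begin{proof}
\step{Step 1: Most slots are nearly unitary.}
Fix a head. Let $Q_i=\E[P^*P]$, where $P$ is the product over slots $i+1,\dots,T$ with independent uniform choices. Then $Q_T=I$, and the eigenvalues of $Q_i$ lie in $[4^{-q},4^q]$. The matrices
\[
\hat A_i(a)=Q_i^{1/2}A_i(a)\,Q_{i-1}^{-1/2}
\]
satisfy $\E_a\,\hat A_i(a)^*\hat A_i(a)=I$. Taking traces, with $\sigma$ ranging over the singular values of $\hat A_i(a)$, gives
\[
\Delta_i:=-\E_a\ln|\det\hat A_i(a)|^2=\E_a\sum_\sigma\big(\sigma^2-1-\ln\sigma^2\big).
\]
Every term on the right is non-negative. The determinants of the $Q_i$ telescope, so
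\[
\sum_i\Delta_i=\ln\det Q_0-\E_z\ln|\det A(z)|^2\le3bq.
\]
If $\Delta_i$ is below a suitable positive constant, every $\hat A_i(1)^{-1}\hat A_i(a)$ has singular values in $[1-\kappa,1+\kappa]$. Call a slot \emph{good} if this holds in all heads. All but $O(Hq)$ slots are good.

\step{Step 2: Apply the two lemmas.}
Let $\Gamma$ be the product of one copy of $GL_r(\F)$ per head, and let $X_i(a)$ collect the matrices of the heads. Put $\tau=2^{-3q-3}$, and let $B$ be the product of the balls $\|X-I\|\le\tau$. All components of $X(z)B$ have singular values in $[2^{-q-1},2^{q+1}]$. Haar measure on $GL_r(\F)$ is a fixed power of $|\det|$ times Lebesgue measure, so we may take $\log\Theta=O(Hq)$.

Let $\lambda$ be the length bound of Lemma~\ref{lem:words}(b) for the parameter $5q+3$. There are enough good slots for Lemma~\ref{lem:growth} to return a good slot $i$. Take the words $u_a$ that Lemma~\ref{lem:words}(b) provides for the net $g'$. In each head,
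\[
Y_a=Q_{i-1}^{-1/2}\,\hat A_i(1)^{-1}\hat A_i(a)\,Q_{i-1}^{1/2},
\qquad\text{so}\qquad
\|u_a(Y)-I\|\le4^q\,2^{-5q-3}=\tau.
\]
Lemma~\ref{lem:growth} gives spread strings with $\|A(z^a)-\omega\|\le2^q\tau+2^{q+1}\tau$ in each head. Extend them to length $T$ by a common suffix. They then agree to within $6\cdot4^q\tau\le2^{-q}$.
\end{proof}

General heads may forget, each in its own directions and at its own times. We use their forgetting to lower the dimension of all heads at once.

\begin{lemma}[Arbitrary Heads]\label{lem:general}
Let $H\ge1$ and $q\ge\log(2H)$. Consider at most $H$ heads of dimension $r\le b$ whose interval products have norm at most $2^q$. If $T\ge H^{2r+1}(cq)^c$, then there are spread strings that agree to within $2^{-q}$ in every head.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$, vary one slot and fix the others. For $r\ge1$, let $J\ge H$ be the number of slots required in dimension $r-1$ with parameter $3q+3$. Put $\eta=2^{-3q-3}/(2J+1)$. Since $\log J=O(q)$, we have $\log(1/\eta)=O(q)$.

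\step{Step 1: Cut into segments.}
Divide the slots into $(H+1)(J+H)$ consecutive segments, each of length at least $H(cq)^c$. This is possible under the stated bound on $T$. Call a head \emph{singular} in a segment if some string on that segment gives a product with least singular value below $\eta$.

For square matrices, $\sigma_{\min}(XYZ)\le\|X\|\,\sigma_{\min}(Y)\,\|Z\|$. So if a head is not singular in a segment, its interval products there have singular values in $[4^{-q}\eta,2^q]$. By Lemma~\ref{lem:conditioned}, each segment carries spread strings that agree to within $\eta$ in all its non-singular heads.

\step{Step 2: Choose separators.}
Mark every head, and scan the segments from left to right.
\begin{itemize}
\item If some marked head is singular in the segment, choose one such head and unmark it. Fix the segment to a string witnessing its singularity. The segment is a \emph{separator} for that head.
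\item Otherwise, declare the segment \emph{live} and restrict it to its $\nu$ spread strings. Mark every head that is singular in it.
\end{itemize}
At most $H$ separators occur in a row, so at least $J+H$ segments are live. For each head that is still marked at the end, take the live segment that last marked it, if there is one, and fix that segment to one string. Fix further segments until exactly $J$ remain live.

Consider one head, and let $j_1<\dots<j_k$ be the remaining live segments in which it is singular. If $k\ge1$, the construction gives it a separator before $j_1$, one between each $j_i$ and $j_{i+1}$, and one after $j_k$. Let $S_0,\dots,S_k$ be its matrices on these separators.

\step{Step 3: Perturb.}
Choose an $r\times(r-1)$ isometry $V_i$ whose range is orthogonal to a least right singular vector of $S_i$. Replace $S_i$ by $S_iV_iV_i^*$. In each live segment where the head is not singular, replace its matrix by the matrix of the first string. At most $2J+1$ factors change, each by at most $\eta$. Expanding in these changes shows that any product over consecutive segments moves by at most
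\begin{equation}\label{eq:perturb}
2^q\big((1+2^q\eta)^{2J+1}-1\big)\le2^{-q-2}.
\end{equation}
In particular, all modified products have norm at most $2^{q+1}$.

\step{Step 4: Reduce the dimension.}
If $k=0$, the modified total product is constant. Otherwise, let $P_i$ be the modified product from separator $i-1$, inclusive, to separator $i$, exclusive. It depends only on the choice made in segment $j_i$. Put $B_i=V_i^*P_iV_{i-1}$, a matrix of size $r-1$. Since $P_i=P_iV_{i-1}V_{i-1}^*$,
\[
B_{i'}\cdots B_i=V_{i'}^*\,P_{i'}\cdots P_i\,V_{i-1},
\]
which has norm at most $2^{q+1}$. For the same reason the modified total product is $E'B_k\cdots B_1E$, where $E,E'$ are fixed matrices of norm at most $2^{q+1}$.

Regard the $J$ live segments as new slots, attaching each fixed segment to a neighboring live one. Their group products are translates of nets, hence nets. For each old head define a new head of dimension $r-1$, with matrix $B_i$ at slot $j_i$ and the identity at all other slots. By induction there are spread strings that agree to within $2^{-3q-3}$ in all the new heads. Their modified total products agree to within $2^{-q-1}$. By \eqref{eq:perturb}, their true products agree to within $2^{-q}$.
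\end{proof}

\begin{lemma}[One Layer]\label{lem:layer}
Let $q\ge\log(2w)$ and $\|s_0\|\le2^q$. Let each slot and choice carry an affine map of $\F^w$. Suppose the linear parts are block diagonal for a fixed division of the coordinates, with each block either of size at most $b$ or independent of the choices. Suppose that every composition over an interval has linear part and offset of norm at most $2^q$.

If $T\ge w^{2b+2}(cq)^c$, then there are spread strings that send $s_0$ to points within $2^{-q}$ of one another. If all blocks are independent of the choices, $T\ge cwq$ suffices.
\end{lemma}

\begin{proof}
Divide the slots into $J=\lceil c_1wq\rceil$ segments, where $c_1$ is a large constant, and put $\eta=2^{-4q-3}/J$. Pad the choice-dependent blocks to size $b$ with identities. By Lemma~\ref{lem:general}, each segment can be restricted to spread strings whose maps $s\mapsto A_j(a)s+v_j(a)$ satisfy $\|A_j(a)-A_j(1)\|\le\eta$. When no block depends on the choices, one slot per segment is enough for this.

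Put $D_j=A_J(1)\cdots A_{j+1}(1)$. Intermediate states have norm at most $2^{2q+1}$. Hence, on choices $z\in[\nu]^J$, the final state is within $J\,2^q\,\eta\,2^{2q+1}=2^{-q-2}$ of
\begin{equation}\label{eq:sum}
D_0s_0+\sum_{j=1}^JD_jv_j(z_j).
\end{equation}
Apply Lemma~\ref{lem:growth} in the additive group $\F^w$, with $X_j(a)=D_jv_j(a)$ and $B$ the ball of radius $2^{-q-2}$. Here $\log\Theta=O(w(q+\log J))$. We use the words of Lemma~\ref{lem:words}(a), which have constant length, so $J$ slots suffice when $c_1$ is large. These words vanish in an abelian group. We obtain spread strings whose partial sums lie within $2^{-q-2}$ of one point. After a common suffix is attached, their sums \eqref{eq:sum} differ by at most $2^{-q-1}$, and their final states by at most $2^{-q}$.
\end{proof}

\subsection{Collisions in Every Layer}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $q=3p+2+\log w$, and let $T$ be the number of slots required by Lemma~\ref{lem:layer}. The \emph{$\ell$-view} at time $t$ consists of the tokens and the states of layers $1,\dots,\ell$ at times $t-R,\dots,t$. Together with the later tokens and the later errors in those layers, it determines their later states and the later coefficients of layer $\ell+1$.

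We prove the following for $\ell=0,\dots,L$, with $n_0=O(R+1)$ and $n_{\ell+1}=Tn_\ell+R+1$.

\begin{quote}
\emph{Every run of length $t\le n-n_\ell$ has $\nu$ continuations of length $n_\ell$, with no errors above layer $\ell$, that end in the same $\ell$-view. The operators of the appended strings lie in $K_1$, and their images under $\pi$ form a net.}
\end{quote}

\step{Step 1: The base case.}
Since $K_1$ is open in $K$, the operators of strings are dense in $K_1$. Choose $\nu$ strings with operators in $K_1$ whose images form a net. Pad them with blanks to a common length, and append $R+1$ more blanks. This defines $n_0$.

\step{Step 2: Form slots for the next layer.}
Assume the claim for $\ell<L$. Append one blank with no error. Then apply the claim $T$ times in succession, each time following the first continuation. This gives $T$ slots with $\nu$ choices each. All choices in a slot end in the same $\ell$-view. They can therefore be combined freely, and the behavior of layers $1,\dots,\ell$ in slot $i$ depends only on the choice in that slot. Layer $\ell+1$ undergoes in each slot an affine map determined by that choice, with the block structure of Lemma~\ref{lem:layer}.

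\step{Step 3: Bound the maps.}
Let $s\mapsto As+v$ be a composition of these maps over an interval of slots. Insert an error $e$ of norm $2^{-p}$ in layer $\ell+1$ just before the interval. This does not alter the coefficients of that layer, so its state at the end of the interval changes by $Ae$. Both runs have states of norm at most $2^p$. Hence $\|A\|\le2^{2p+1}$ and $\|v\|\le2^p+2^p\|A\|\le2^q$.

\step{Step 4: Merge the states.}
Lemma~\ref{lem:layer} gives spread strings whose final states in layer $\ell+1$ are within $2^{-q}\le2^{-p}$ of one another. One error in that layer, at the last step, makes them equal. After $R$ further blanks with no errors, the $(\ell+1)$-views are equal. This proves the claim.

\step{Step 5: Conclude.}
For $C$ large enough, $n_L\le(T+1)^Ln_0\le(R+1)M^L$ in both cases of the theorem. Suppose that $n>(R+1)M^L$, and apply the claim with $\ell=L$ after $n-n_L$ blanks. We obtain $\nu$ runs with the same output $y_n$, whose operators lie in $K_1$ and have $\delta$-dense images in $G$. Two of these images are at distance at least $1-2\delta\ge1/2$. By uniform continuity of $\pi$, the two operators are more than $2\varepsilon_0$ apart for some constant $\varepsilon_0>0$. The common output cannot be within $\varepsilon_0$ of both.
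\end{proof}

\begin{remark}\label{rem:delta}
Correctness was used only at time $n$, and only in the last sentence. Moreover, $\delta$ can be made arbitrarily small at the cost of increasing $C$. So when \eqref{eq:main} fails, a single final configuration of the network is consistent with operators that come close to every element of $G$. No further computation from that configuration can recover the answer.
\end{remark}

\subsection{Closing the Gap: Matching Constructions}

\begin{theorem}[Matching Constructions]\label{thm:upper}
Fix a target, and let $n\ge2$ and $0<\varepsilon<1$. With precision $p=O(\log(n/\varepsilon))$, the target can be simulated to accuracy $\varepsilon$ in each of the following ways.

\smallskip\noindent\textbf{(Many small heads.)} For any $L\ge1$, by $L$ layers of $O(n^{1/L})$ static scalar heads, with $R=0$.

\smallskip\noindent\textbf{(Few critical heads.)} By a network of head dimension $b^*$ whose depth, width and window do not depend on $n$ or $\varepsilon$.
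\end{theorem}

\begin{proof}
\step{Part I (Many small heads).}
Let $k=\lceil n^{1/L}\rceil$. Layer $\ell$ has $k$ registers, each holding an $m\times m$ matrix. At time $t=jk^{\ell-1}$ it overwrites register $j\bmod k$ with the operator of the last $k^{\ell-1}$ tokens. This is $\bar A(x_t)$ for $\ell=1$, and otherwise the ordered product of the registers of layer $\ell-1$. The transitions are $0$ or $1$ and depend only on $t$.

Write $t=\sum_{\ell=1}^Lt_\ell k^{\ell-1}$, with $0\le t_\ell<k$ for $\ell<L$ and $0\le t_L\le k$. The required operator is the ordered product, over $\ell$, of the $t_\ell$ most recently written registers of layer $\ell$.

A register drifts by at most $n2^{-p}$, and we read it as a nearest point of $K$. For finite $K$ this is exact. For a compact group, errors of factors add in a norm for which $K$ acts isometrically. At most $2n$ register values contribute to one output, so the error is $O(n^22^{-p})$.

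\step{Part II (Few critical heads).}
We use three kinds of components. A scalar head with transitions in $\{0,1\}$ implements a bit that can be kept or overwritten. A scalar running sum, read modulo an integer or modulo $2\pi$, tracks a cyclic group or a circle. Finally, a prime of the target is a quotient of a closed subgroup $\Gamma\le U(b^*)$. We track it by storing an element of $\Gamma$ in $b^*$ heads, one per column, and multiplying by a lift of each input. We read the state as a nearest point of $\Gamma$. Continuous homomorphisms of compact Lie groups are Lipschitz, so every component has error $O(n2^{-p})$. Finite components are read exactly.

Suppose $K$ is finite. By the Krohn--Rhodes theorem \cite{kr}, the product in $K$ is a function of the state of a finite cascade of overwritable bits and simple groups, each group being a quotient of a group contained in $K$. In such a cascade the input of each component is a function of the token and the previous states of the earlier components. The groups are cyclic or are primes of the target. One layer per component suffices.

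Suppose $K$ is a compact group, with identity component $K^\circ$. Every prime quotient of a subgroup of the finite group $K/K^\circ$ is a prime of the target. By the finite case we can track the coset $P_t$ of the operator exactly. Choose coset representatives $\rho(P)$, with $\rho(K^\circ)=I$, and put
\[
a_t=\rho(P_t)^{-1}\bar A(x_t)\,\rho(P_{t-1})\in K^\circ,
\qquad\text{so that}\qquad
\W(x_1\cdots x_t)=\rho(P_t)\,a_t\cdots a_1.
\]
By the structure theorem for compact connected Lie groups \cite{hm}, there is a finite central subgroup $Z$ of $K^\circ$ such that $K^\circ/Z$ is a product of circles and connected primes. These are primes of the target, since $K^\circ$ is open. One layer tracks $a_t\cdots a_1$ in $K^\circ/Z$.

Let $k_t\in K^\circ$ be a lift of the value read from that layer, chosen by a fixed rule, with $k_0=I$. Then $a_t\cdots a_1$ is within $O(n2^{-p})$ of $\zeta_tk_t$ for a unique $\zeta_t\in Z$. It follows that $\zeta_t\zeta_{t-1}^{-1}$ is the element of $Z$ nearest to $a_tk_{t-1}k_t^{-1}$. A last layer of counters recovers $\zeta_t$ exactly, and the output is $\rho(P_t)\zeta_tk_t$.
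\end{proof}

\section{Consequences: The Head-Dimension Hierarchy}

Solving \eqref{eq:main} for $w$ or for $L$, and comparing with Theorem~\ref{thm:upper}, gives the following.

\begin{corollary}[Depth--Width Law]\label{cor:law}
Let $b<b^*$, and fix an accuracy $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item At fixed depth $L$, with $p$ and $R$ at most $n^{o(1)}$, width $n^{1/((2b+2)L)-o(1)}$ is necessary. With only static heads, as in linear attention, width $n^{1/L-o(1)}$ is necessary. In both cases width $O(n^{1/L})$ suffices at logarithmic precision.
\item With $w$, $p$ and $R$ polylogarithmic in $n$, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient.
\end{enumerate}
\end{corollary}

Removing a single coordinate from the heads can move a target from one regime to the other.

\begin{corollary}[One DeltaNet Head]
Let $\F=\R$, and let $m=3$ or $m\ge5$. There is a DeltaNet head of dimension $m$ over $2m$ letters, with scalar output $e_1^\top\W e_1$, that has the following property. For every $\varepsilon<1/2$ there is a constant $C$ such that any network of head dimension $b=m-1$ simulating this output to accuracy $\varepsilon$ satisfies \eqref{eq:main}.
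\end{corollary}

\begin{proof}
DeltaNet transitions have the form $I-\beta kk^\top$, with $\beta\in[0,2]$ as in \cite{grazzi}. Use $\beta=0$ for the blank. Use $\beta=2$ with the standard basis vectors $e_i$ as keys, and with the keys $(\cos1)e_i+(\sin1)e_{i+1}$ for $i<m$. Products of pairs of these reflections rotate each plane $\langle e_i,e_{i+1}\rangle$ by $2$ radians, an irrational multiple of $\pi$. Hence $K=O(m)$.

The quotient $G$ of $SO(m)$ by its center is a prime. Its dimension exceeds that of $O(m-1)$, so its degree is $m$. The continuous function $|e_1^\top\W e_1|$ is well defined on $G$ and takes the values $0$ and $1$. For small $\delta$, it varies by more than $2\varepsilon$ on every net. Apply Remark~\ref{rem:delta}.
\end{proof}

The exception is genuine. For $m=4$ the only prime is $SO(3)$, so constantly many real heads of dimension $3$ suffice.

\begin{corollary}[Permutations]
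For the word problem of $S_5$, $b^*=3$ over $\R$ and $b^*=2$ over $\C$. For that of $S_N$ with $N\ge73$, $b^*=N-1$ over either field.
\end{corollary}

\begin{proof}
The only prime of $S_5$ is $A_5$. It lies in $SO(3)$ and is a quotient of a finite subgroup of $SU(2)$, while $O(2)$ and the circle are solvable.

Since $S_N$ embeds in $O(N-1)$, we have $b^*\le N-1$. Suppose $A_N$ were a quotient of a closed subgroup of $U(N-2)$. Every compact Lie group has a finite subgroup meeting all its components \cite[Chapter~6]{hm}, so we may take the subgroup to be finite. Collins \cite{collins} proved that for $r\ge71$ every finite subgroup of $GL_r(\C)$ has an abelian normal subgroup of index at most $(r+1)!$. That subgroup has trivial image in $A_N$. This would give $N!/2\le(N-1)!$, which is false.
\end{proof}

\begin{remark}[Interaction Rank vs.\ Critical Dimension]\label{rem:rank}
The rotations of the cube and the rotations of the icosahedron each span all $3\times3$ matrices. Both targets therefore have state dimension $3$ and interaction rank $9$. The first group is solvable, so constantly many gated scalar heads and layers simulate it. The second is $A_5$, and it needs $n^{\Theta(1/L)}$ such heads at every fixed depth $L$.
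\end{remark}

\section{Discussion: Hybrids, Gradients and Remaining Questions}

The results bear on two design choices.
\begin{itemize}
\item \textbf{Local attention} enters \eqref{eq:main} only through the factor $R+1$. A hybrid whose sliding windows have total length $n^{0.99}$ still needs polynomial width at constant depth when its recurrent heads are below the critical dimension.
\item \textbf{Long gradient paths} set the length that matters. Multiply the transitions of a norm-preserving target by $1-1/\tau$, for an integer $2\le\tau\le n$, so that its gradients decay over about $\tau$ steps. Its operator at time $\tau$ is the undamped one times a known factor of at least $1/4$. Theorem~\ref{thm:gap} therefore applies with $\tau$ in place of $n$, at accuracy $\varepsilon_0/4$.
\end{itemize}

The theorem has limits. It does not cover global softmax attention, or networks whose correctness depends on a particular rounding rule inside the recurrence. It concerns worst-case inputs and a fixed head dimension, and its constants come from compactness and are not explicit. For selective heads the exponent is located between $1/((2b+2)L)$ and $1/L$. We do not know whether the dependence on $b$ can be removed.

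\section{Conclusion}

For finite automata and norm-preserving selective SSMs, the cost of simulation by layers of linear recurrent heads has two regimes, separated by the critical head dimension. At or above it, a network of constant width and depth suffices. Below it, the width at depth $L$ is $n^{\Theta(1/L)}$, whatever the MLPs and positional encodings may be. Additional heads and layers can thus replace a missing head coordinate, but only at a cost that grows with the context.

\appendix
\section{Fine Nets Generate Dense Subgroups}\label{app:dense}

We show that for small $\delta$ no proper closed subgroup of a prime $G$ is $\delta$-dense. This is clear when $G$ is finite. Let $G$ be connected, and suppose that $H_k$ is a proper closed $(1/k)$-dense subgroup for every $k$.

The Lie algebras of the $H_k$ are proper subspaces of the Lie algebra of $G$. Pass to a subsequence along which they have constant dimension and converge. Every element of $G$ is a limit of elements of the $H_k$, so the limit subspace is invariant under the adjoint action of $G$. It is a proper ideal, hence zero. Thus the $H_k$ are finite.

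By Jordan's theorem, the finite subgroups of a fixed linear group have abelian normal subgroups of index at most some $j$. The identity $[x^{j!},y^{j!}]=1$ therefore holds in each $H_k$, and by continuity in $G$. Every element of a compact connected Lie group is a $j!$-th power. So $G$ is abelian, a contradiction.

\end{document}
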